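# Robust leader–follower density control at the minimum leader mass under unknown time-varying perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only part of a large ensemble can be actuated, these leaders must shape the density of the followers despite perturbations that they cannot measure. The available convergence theorem covers constant drifts on a ring, and needs a curvature condition on the target and a large leader gain. We study the continuum model on a torus of any dimension. The target is any positive $C^2$ density, the interaction kernel is bounded with a finite measure as divergence, and the leaders' perturbation is bounded and Lipschitz in space. The followers' perturbation may vary arbitrarily in time within any bounded set of drift fields. We give a necessary and sufficient condition on the leader mass $M$ for robust convergence. Whenever it holds, one feedback law, which has a growing gain and uses no information on the perturbations, yields global exponential convergence. On the ring with the exponential repulsive kernel, we compute the minimum mass. Strictly above it, a second law handles time-invariant Lipschitz drifts with any positive constant gain. Also on the ring, a finite mass suffices for heterogeneous followers with uniformly bounded and Lipschitz biases. Against all bounded drifts, the best time-averaged $L^1$ error there is of order $1/M$ for large $M$.

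## I. Introduction

Traffic, crowds and robotic swarms contain too many agents to be regulated one by one. Continuification replaces the agents by densities, designs a feedback for the resulting partial differential equations, and samples it to obtain individual inputs [2], [3].

Often only a population of leaders is actuated. For unperturbed agents, feasibility conditions and convergent controllers were derived in [4]. Robustness has mostly been studied under direct actuation, through switching feedback [5] and, recently, through local input-to-state estimates for finite swarms [6]. The closest work is that of Salzano, Maffettone and di Bernardo [1], who perturb both leaders and followers on a ring. They replace the perturbations by their extreme constant values and show that the followers converge to the target $\bar\rho$ [1, Theorems 1 and 2]. Their result requires $\|(\log\bar\rho)_{xx}\|_\infty<2$, a sufficiently large leader gain, and a leader mass exceeding a bound evaluated along the closed-loop trajectory.

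In this paper we strengthen that result at the continuum level. Our main result, Theorem 2, holds in any dimension, for every positive $C^2$ target and every bounded kernel whose divergence is a finite measure. The bounded perturbations may depend on space and time, that of the leaders being Lipschitz in space. The theorem gives exponential convergence under a condition on the leader mass that is also necessary. Moreover, against any given perturbation, the feedback converges whenever some leader motion of the same mass does, even one planned with knowledge of the future.

This feedback has a growing gain, and we show that bounded inputs cannot achieve the same result. On the ring, however, time-invariant Lipschitz drifts, including those of [1], can be rejected with bounded inputs and any positive constant gain, provided the mass is strictly above the minimum (Theorem 3). Two further results concern the ring. Theorem 4 proves convergence, at a sufficiently large mass, for the heterogeneous walkers simulated in [1]. Theorem 5 shows that no finite mass rejects all bounded perturbations, and determines the order of the unavoidable error.

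The design uses several classical ideas. Choosing the input that minimizes a Lyapunov derivative is the min–max approach of [7], and related feedbacks for Fokker–Planck equations appear in [8]. Our two leader laws are versions of the logit and replicator dynamics, the latter with its usual entropy function [9]. A soft-max rule for herders is used in [10]. The two-loop architecture and the deconvolution formula come from [1], [4].

## II. Mathematical modeling

### A. Microscopic model

On $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, leaders and followers obey

$$
\begin{aligned}
\mathrm dx_i^L&=[u_i+h_i]\,\mathrm dt,\\
\mathrm dx_i^F&=\Big[\frac{M}{N^L}\sum_{j=1}^{N^L}f(x_i^F-x_j^L)+g_i\Big]\mathrm dt+\sqrt{2D}\,\mathrm dW_i .
\end{aligned}\tag{1}
$$

Here $M>0$ is the leader mass, $D>0$, the $W_i$ are independent Wiener processes, and the unknown perturbations satisfy $|h_i|\le r$ and $|g_i|\le k$. We assume that $f:\Omega\to\mathbb R^d$ is bounded and Borel, and that $\nabla\cdot f$ is a finite signed measure.

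By *the ring* we mean the setting of [1], namely $d=1$ and

$$
f(x)=\frac{\sinh((\pi-x)/\ell)}{\sinh(\pi/\ell)},\qquad 0<x<2\pi. \tag{2}
$$

This kernel has zero mean, supremum norm $1$ and total variation $4$. It satisfies $f''-\ell^{-2}f=2\delta'$.

### B. Macroscopic model

All our results concern the continuum counterpart of (1). With $\mu$ and $\rho$ denoting the leaders' and followers' densities, it reads

$$
\mu_t+\nabla\cdot[\mu(u+h)]=0, \tag{3}
$$

$$
\rho_t+\nabla\cdot[\rho(f*\mu+g)]=D\Delta\rho. \tag{4}
$$

The fields $g(x,t)$ and $h(x,t)$ are measurable, with $|g|\le k$ and $|h|\le r$, and $h$ is Lipschitz in $x$ uniformly in $t$. The bounding systems of [1] correspond to $g\equiv\pm k$ and $h\equiv\pm r$.

The initial densities are continuous, $\rho(0)\ge0$ has mass $1$, and $\mu(0)>0$ has mass $M$. Equations are understood in the weak sense, with $\rho$ continuous and $\nabla\rho$ square integrable on bounded time intervals.

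**Lemma 1.** *Let a probability density $\rho$ solve $\rho_t+\nabla\cdot(\rho a)=D\Delta\rho$ for $t\ge t_0$, with $|a|\le B$. There is $K=K(B,D,d)$ such that, for $s,t\ge t_0+1$,*

$$
K^{-1}\le\rho(x,t)\le K,\qquad \int_t^{t+1}\|\nabla\rho\|_2^2\,\mathrm d\tau\le K,
$$

$$
|\rho(x,t)-\rho(y,s)|\le K\big(|x-y|^{1/2}+|t-s|^{1/4}\big).
$$

*If $a$ is also $L$-Lipschitz in $x$, with $L\ge1$, then $\|\nabla\rho(t)\|_\infty\le K\sqrt L$.*

*Proof.* For time lags at most $1$, the fundamental solution on $\mathbb R^d$ is bounded above and below by Gaussians whose constants depend only on $B,D,d$ [11]. Applied to the periodic extension, this gives the two-sided bound for $t\ge t_0+1/4$. The $L^2$ energy identity then gives the integral bound.

Let $G_\tau$ be the heat kernel and $[\cdot]_{1/2}$ the spatial Hölder seminorm. Duhamel's formula is

$$
\rho(t)=G_{t-s}*\rho(s)-\int_s^t\nabla G_{t-\tau}*(\rho a)(\tau)\,\mathrm d\tau. \tag{5}
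$$

Taking $t-s=1/4$ and using $[\nabla G_\tau*F]_{1/2}\le C\tau^{-3/4}\|F\|_\infty$ bounds $[\rho(t)]_{1/2}$ for $t\ge t_0+1/2$. The estimate in time follows from (5), since $\|G_\tau*F-F\|_\infty\le C\tau^{1/4}[F]_{1/2}$ and $\|\nabla G_\tau\|_1\le C\tau^{-1/2}$.

In the Lipschitz case, $[a]_{1/2}\le\sqrt{2BL}$, so $[\rho a]_{1/2}\le C\sqrt L$. Differentiating (5) and using $\|\nabla^2G_\tau*F\|_\infty\le C\tau^{-3/4}[F]_{1/2}$ gives the last claim. ∎

Lemma 1 applies to (4) with $B=M\|f\|_\infty+k$, whatever the leaders do.

### C. Problem statement

Fix a positive probability density $\bar\rho\in C^2(\Omega)$ and set $e=\bar\rho-\rho$. Let $\mathcal G$ be any set of measurable vector fields on $\Omega$ bounded by $k$. The *robust problem for $\mathcal G$* is to find a control law such that

$$
\lim_{t\to\infty}\|e(t)\|_2=0 \tag{6}
$$

for all admissible initial densities and $h$, and all $g$ with $g(\cdot,t)\in\mathcal G$ for almost every $t$.

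Let $\mathcal M$ be the set of nonnegative measures of mass $M$, and write $\langle\phi,\nu\rangle=\int\phi\,\mathrm d\nu$. A *leader motion* is any weakly measurable curve in $\mathcal M$. It may jump, and it may depend on the future of $g$. An obstruction for leader motions therefore applies to every controller.

From now on, $C$ denotes constants depending only on $d,D,f,\bar\rho,M,k,r$.

## III. Control design

We first identify the leader density that dissipates the followers' error fastest, and the mass needed to hold the target. We then steer the leaders towards that density and analyze the coupled system.

### A. Followers control design

For probability densities $p,q$, let

$$
H(p|q)=\int p\log\frac pq,\qquad I(p|q)=\int p\,\Big|\nabla\log\frac pq\Big|^2 .
$$

When $p$ and $q$ are continuous and positive,

$$
I(p|q)\ge2\,\frac{\min q}{\max q}\,H(p|q),\qquad
H(p|q)\ge\frac{\|p-q\|_2^2}{2\max(\|p\|_\infty,\|q\|_\infty)}. \tag{7}
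$$

The first inequality is the logarithmic Sobolev inequality on the torus, combined with the Holley–Stroock perturbation lemma [12, Ch. 5]. The second follows from Taylor's formula. We abbreviate

$$
H=H(\rho|\bar\rho),\quad I=I(\rho|\bar\rho),\quad w=\frac{\rho}{\bar\rho},\quad \lambda=D\,\frac{\min\bar\rho}{\max\bar\rho},
$$

so that $DI\ge2\lambda H$.

The effect on $H$ of a leader located at $y$ is measured by

$$
\begin{aligned}
\psi(y)&=\int\bar\rho(x)\nabla w(x)\cdot f(x-y)\,\mathrm dx\\
&=\int e(y+z)\,(\nabla\cdot f)(\mathrm dz)+\int(e\nabla\log\bar\rho)(y+z)\cdot f(z)\,\mathrm dz .
\end{aligned}\tag{8}
$$

The two expressions agree by integration by parts, and we take the second as the definition. It involves no derivative of the measured density and is a bounded linear map of $e$ on $C(\Omega)$. By Lemma 1, for $t\ge1$ the function $\psi$ is bounded, $\frac12$-Hölder in space and $\frac14$-Hölder in time, with constants $C$.

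The followers' flux at the target, for leaders $\nu\in\mathcal M$ and drift $g$, is

$$
R(\nu,g)=\bar\rho\,(f*\nu+g)-D\nabla\bar\rho .
$$

For $t\ge1$, $\rho$ is bounded away from zero, and $\rho\in L^2_{\rm loc}H^1$, $\rho_t\in L^2_{\rm loc}H^{-1}$. We may therefore test (4) with $\log w$. Since $\rho\nabla\log w=\bar\rho\nabla w$, this gives $H_t=-DI+\int\nabla w\cdot R(\mu,g)$. Hence, for almost every $t\ge1$ and every $\nu\in\mathcal M$,

$$
H_t=-DI+\langle\psi,\mu-\nu\rangle+\int\nabla w\cdot R(\nu,g). \tag{9}
$$

We call a field $g(x)$ **$M$-balanced** if $\nabla\cdot R(\nu,g)=0$ for some $\nu\in\mathcal M$. For that $\nu$, the last term of (9) vanishes. The controller does not know $\nu$, but leaders placed at the minima of $\psi$ make the middle term nonpositive for all $\nu$ at once.

We therefore choose the reference

$$
\bar\mu(y,t)=M\,\frac{\exp(-\gamma(t)\psi(y,t))}{\int\exp(-\gamma(t)\psi(z,t))\,\mathrm dz}, \tag{10}
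$$

where the gain $\gamma(t)\ge1$ is continuous and nondecreasing. This reference is automatically positive and has mass $M$.

The density $\bar\mu/M$ minimizes $\langle\psi,p\rangle+\gamma^{-1}H(p\,|\,(2\pi)^{-d})$ over probability densities $p$. Compare it with the uniform density on a cube of side $2\pi/\gamma$ centered at a minimizer of $\psi$, whose relative entropy is $d\log\gamma$. For $t\ge1$, we obtain

$$
\langle\psi,\bar\mu\rangle\le m(t)+C\gamma^{-1/2},\qquad
m(t):=\min_{\nu\in\mathcal M}\langle\psi(t),\nu\rangle=M\min\psi(t). \tag{11}
$$

### B. Deconvolution and minimum leader mass

On the ring, define for zero-mean $v$

$$
\mathcal Tv=\frac{v_x}{2}-\frac{1}{2\ell^2}\,\partial_x^{-1}v,
$$

where $\partial_x^{-1}$ is the zero-mean primitive. Convolution with (2) has Fourier multiplier $-2in/(n^2+\ell^{-2})$. Thus, as in [4], a signed measure $\nu$ of mass $M$ satisfies $f*\nu=v$ exactly when $\nu=M/2\pi+\mathcal Tv$. Set

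$$
v^{FF}=D\frac{\bar\rho_x}{\bar\rho},\qquad
\omega=\frac{1/\bar\rho}{\int1/\bar\rho},\qquad
v_g=v^{FF}-g+\omega\int g .
$$

**Theorem 1.** *If $g$ is time-invariant and some leader motion achieves (6), then $g$ is $M$-balanced. On the ring, a Lipschitz field $g$ is $M$-balanced if and only if*

$$
M\ge M^*(g):=2\pi\operatorname*{ess\,sup}_x\,(-\mathcal Tv_g), \tag{12}
$$

*and the balancing density is then $M/2\pi+\mathcal Tv_g$.*

*Proof.* For smooth $\phi$, equation (4) gives

$$
\frac{\mathrm d}{\mathrm dt}\int\phi\rho=\int\nabla\phi\cdot R(\mu,g)-\int e\,\big[\nabla\phi\cdot(f*\mu+g)+D\Delta\phi\big]. \tag{13}
$$

Integrate over $[n,n+1]$ and put $\nu_n=\int_n^{n+1}\mu\,\mathrm dt$. By (6), $\int\nabla\phi\cdot R(\nu_n,g)\to0$.

This integral depends on $\nu_n$ only through $\langle\chi,\nu_n\rangle$, where $\chi(y)=\int(\bar\rho\nabla\phi)(y+z)\cdot f(z)\,\mathrm dz$ is of class $C^1$. Since $\mathcal M$ is weakly compact, $(\nu_n)$ has a limit point, and this limit point balances $g$.

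On the ring, balance means that $R(\nu,g)$ is a constant $c$, that is, $f*\nu=v^{FF}-g+c/\bar\rho$. The left-hand side has zero mean, which fixes $c$ and gives $f*\nu=v_g$. Hence $\nu=M/2\pi+\mathcal Tv_g$, which is nonnegative exactly under (12). ∎

For the uniform drifts $g\equiv b\in[-k,k]$, we have $v_g=v^{FF}+b(2\pi\omega-1)$. The largest value of (12) is attained at $b=k$ or $b=-k$, and equals

$$
M_k^*=2\pi\max_x\Big(-\mathcal Tv^{FF}+k\,\big|\mathcal T(2\pi\omega-1)\big|\Big). \tag{14}
$$

For a general Lipschitz field, the definitions give

$$
\big\|\mathcal Tv_g+\tfrac12g_x\big\|_\infty\le C_0\,(D+\|g\|_\infty),\qquad C_0=C_0(\bar\rho,\ell). \tag{15}
$$

Thus, over the class $\{|g|\le k,\ |g_x|\le k_1\}$ with $k>0$, the supremum of $M^*(g)$ differs from $\pi k_1$ by at most $2\pi C_0(D+k)$.

### C. Leaders' control

We use the proportional law

$$
u=\frac{\gamma(t)}{\mu}\,\nabla\Delta^{-1}(\mu-\bar\mu), \tag{16}
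$$

under which (3) becomes

$$
\mu_t+\nabla\cdot(\mu h)=\gamma(\bar\mu-\mu). \tag{17}
$$

Unlike the law of [1], it does not use $\bar\mu_t$, which depends on the unknown $g$. The leaders need not track $\bar\mu$ in norm, because (9) involves them only through $\langle\psi,\mu\rangle$.

**Lemma 2.** *The closed loop (4), (10), (17) has a unique global solution, and $u$ is bounded on bounded time intervals. For $t\ge2$,*

$$
\langle\psi(t),\mu(t)\rangle\le m(t)+\varepsilon(t),\qquad \varepsilon(t):=C\,[\gamma(t-1)]^{-1/5}. \tag{18}
$$

*Proof.* Given $\rho\in C(\Omega\times[0,T])$, define $\bar\mu$ by (8) and (10), and solve (17) along the characteristics of $h$. The solution $\mu$ has mass $M$ and is bounded above and away from zero. Let $\Phi\rho$ solve (4) with this $\mu$. Its drift is bounded independently of $\rho$, and hence so is $\Phi\rho$.

The map $\psi\mapsto\bar\mu$ is Lipschitz from $L^\infty$ to $L^1$ with constant $2M\gamma$, and transport by $h$ preserves $L^1$ norms. For two inputs, (5) and the singular Gronwall inequality therefore give

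$$
\|(\Phi\rho^1-\Phi\rho^2)(t)\|_\infty\le C_T\sup_{s\le t}\|(\mu^1-\mu^2)(s)\|_1\le C_T'\int_0^t\|\rho^1-\rho^2\|_\infty\,\mathrm ds .
$$

An iterate of $\Phi$ is thus a contraction, which proves existence and uniqueness. The input is bounded on $[0,T]$ because $\nabla\Delta^{-1}$ has an integrable kernel.

Now fix $t\ge2$, and put $\Gamma=\gamma(t-1)$ and $\tau=\Gamma^{-4/5}\le1$. Let $\phi$ be a mollification of $\psi(t)$ at scale $1/\Gamma$. For $s\in[t-\tau,t]$, the Hölder bounds on $\psi$ give

$$
\|\phi-\psi(s)\|_\infty+|m(s)-m(t)|\le C\Gamma^{-1/5},\qquad\|\nabla\phi\|_\infty\le C\Gamma^{1/2}.
$$

Let $z(s)=\langle\phi,\mu(s)\rangle-m(t)$. By (17), (11) and $\gamma(s)\ge\Gamma$,

$$
z'=\gamma(s)\big[\langle\phi,\bar\mu\rangle-m(t)-z\big]+\langle\nabla\phi\cdot h,\mu\rangle\le\gamma(s)\big[C\Gamma^{-1/5}-z\big].
$$

Since $|z|\le C$ and $\Gamma\tau=\Gamma^{1/5}$, it follows that

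$$
z(t)\le C\Gamma^{-1/5}+C\exp(-\Gamma^{1/5})\le C\Gamma^{-1/5}.
$$

Replacing $\phi$ by $\psi(t)$ proves (18). ∎

### D. Coupled stability analysis

**Theorem 2.** *Under the assumptions of Sec. II, consider (3), (4) with the feedback (10), (16).*

*(i) If $g(\cdot,t)$ is $M$-balanced for almost every $t$, then for $t\ge2$*

$$
\|e(t)\|_2^2\le C\mathrm e^{-2\lambda t}+C\int_2^t\mathrm e^{-2\lambda(t-s)}[\gamma(s-1)]^{-1/5}\,\mathrm ds. \tag{19}
$$

*In particular, (6) holds whenever $\gamma(t)\to\infty$. The choice $\gamma(t)=\mathrm e^{11\lambda t}$ gives $\|e(t)\|_2\le C\mathrm e^{-\lambda t}$ for $t\ge2$, uniformly in the initial densities. A constant gain gives $\limsup\|e\|_2\le C\gamma^{-1/10}$.*

*(ii) The robust problem for $\mathcal G$ is solvable if and only if every element of $\mathcal G$ is $M$-balanced. On the ring, for a set of Lipschitz fields, this means $M\ge\sup_{g\in\mathcal G}M^*(g)$, equality included.*

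*(iii) Let $\gamma(t)\to\infty$, and let $g(x,t)$ be any field bounded by $k$. Let $\tilde e$ be the error produced under the same $g$ by any leader motion of mass $M$. Then*

$$
\limsup_{t\to\infty}\|e(t)\|_2^2\le C\limsup_{t\to\infty}\|\tilde e(t)\|_\infty. \tag{20}
$$

*In particular, if some leader motion achieves (6), so does the feedback.*

*Proof.* (i) At almost every $t\ge2$, take in (9) a measure $\nu$ that balances $g(\cdot,t)$. This choice is made separately at each time, so no regularity of $\nu$ in $t$ is needed. The last term of (9) vanishes, and (18) bounds the middle one by $\varepsilon(t)$. Thus

$$
H_t\le-2\lambda H+\varepsilon(t). \tag{21}
$$

Lemma 1 and (7) give $H(2)\le C$ and $\|e\|_2^2\le CH$. Integrating (21) proves (19).

(ii) Sufficiency follows from (i). Necessity follows from Theorem 1, applied to each element of $\mathcal G$ held constant in time. The same theorem gives the formula on the ring.

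(iii) Let $\tilde\mu$ be the competing motion, and set

$$
\tilde\rho=\bar\rho-\tilde e,\quad \tilde H=H(\rho|\tilde\rho),\quad F=f*(\mu-\tilde\mu),\quad \zeta=\log(\tilde\rho/\bar\rho).
$$

Both $\rho$ and $\tilde\rho$ satisfy Lemma 1. Their common drift $g$ cancels when we differentiate $\tilde H$, leaving

$$
\tilde H_t=-DI(\rho|\tilde\rho)+\int\rho\nabla\log(\rho/\tilde\rho)\cdot F .
$$

We substitute $\rho\nabla\log(\rho/\tilde\rho)=\bar\rho\nabla w-\rho\nabla\zeta$ and integrate by parts, obtaining

$$
\tilde H_t=-DI(\rho|\tilde\rho)+\langle\psi,\mu-\tilde\mu\rangle+\int\zeta\,\nabla\rho\cdot F+\langle\zeta\rho,\nabla\cdot F\rangle .
$$

Both $\|F\|_\infty$ and the total variation of the measure $\nabla\cdot F$ are at most $C$. Also, $\|\zeta\|_\infty\le C\|\tilde e\|_\infty$. By (7) and (18),

$$
\tilde H_t\le-2DK^{-2}\tilde H+\varepsilon(t)+C\|\tilde e\|_\infty\big(1+\|\nabla\rho\|_2\big).
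$$

The integrals of $\|\nabla\rho\|_2$ over unit time intervals are uniformly bounded, and $\varepsilon(t)\to0$. Hence $\limsup\tilde H\le C\limsup\|\tilde e\|_\infty$.

Now (20) follows from $\|e\|_2^2\le2\|\tilde e\|_2^2+C\tilde H$ and $\|\tilde e\|_2^2\le2\|\tilde e\|_\infty$. Finally, the uniform Hölder bound shows that $\|\tilde e\|_2\to0$ implies $\|\tilde e\|_\infty\to0$. ∎

*Remark 1.* For the two bounding systems of [1], the exact minimum mass is (14). The same mass rejects every measurable uniform drift $|b(t)|\le k$. For $\bar\rho\propto\mathrm e^{\kappa\cos x}$, the curvature condition of [1] reads $|\kappa|<2$, whereas Theorem 2 allows any $\kappa$. With $\kappa=1$, $D=0.1$, $\ell=\pi$ and $k=1$, formula (14) evaluates to about $3.7$. For these design parameters, [1] reports a requirement of $17$, computed along a simulation of its own controller with heterogeneous followers.

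### E. Constant gains and bounded inputs

Unbounded inputs cannot be avoided in Theorem 2, however large the mass.

**Proposition 1.** *On the ring, let $\bar\rho$ be nonconstant and $g=k(-1)^{\lfloor t\rfloor}$ with $k>0$. For any $M$, no bounded input $u$ achieves (6).*

*Proof.* Choose a smooth $\phi$ with $\beta=\int\bar\rho\phi_x\ne0$, and put $Q(t)=\int\phi_xR(\mu(t),0)$. Suppose that $u$ is bounded. Since the function $\chi$ in the proof of Theorem 1 is $C^1$, equation (3) makes $Q$ Lipschitz, say with constant $L$.

If (6) holds, then (13) gives $\int_s^{s+\tau}(Q+\beta g)\,\mathrm dt\to0$ as $s\to\infty$, for each $\tau\in(0,1]$. Subtracting these integrals at $s=n$ and $s=n-\tau$, with integer $n\to\infty$, yields $2k|\beta|\tau\le L\tau^2$. This fails for small $\tau$. ∎

For time-invariant $g$, integral action removes this obstruction. We work on the ring and give each leader its own input, as in (1). The leaders are labeled by $\theta\in[0,M)$ and obey $\dot Y_\theta=u_\theta+h_\theta(t)$, with arbitrary measurable $|h_\theta|\le r$. Positions are lifted to $\mathbb R$ with $Y_\theta(0)\in[0,2\pi)$, and $\mu$ is the image on $\Omega$ of Lebesgue measure under $\theta\mapsto Y_\theta$.

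Given $M_0\in(0,M)$ and a constant $\gamma>0$, define

$$
\bar\mu=\frac{M-M_0}{2\pi}+M_0\,p,\qquad p(t)\propto\exp\Big(-\gamma\int_{2\pi}^{\max(t,2\pi)}\psi\,\mathrm ds\Big),\qquad\int p=1 .
$$

Let $Z_\theta(t)$ solve $\int_0^{Z_\theta}\bar\mu\,\mathrm dx=\theta$. We apply the sliding-mode law

$$
u_\theta=\dot Z_\theta-(r+1)\operatorname{sign}(Y_\theta-Z_\theta), \tag{22}
$$

understood in the sense of Filippov.

**Theorem 3.** *On the ring, let $g$ be time-invariant and Lipschitz, with $M^*(g)\le M_0<M$. For every $\gamma>0$, the law (22) achieves (6) with uniformly bounded inputs.*

*Proof.* The distance $|Y_\theta-Z_\theta|$ is initially below $2\pi$. It decreases at rate at least $1$ until it vanishes, and then stays at zero. Hence $\mu=\bar\mu$ for $t\ge2\pi$. From that time on, the contraction argument of Lemma 2 gives a unique global pair $(\rho,p)$, and

$$
p_t=-\gamma p\,(\psi-\langle\psi,p\rangle).
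$$

Consequently

$$
|\dot Z_\theta|\le\frac{\|\bar\mu_t\|_1}{\min\bar\mu}\le\frac{4\pi\gamma M_0}{M-M_0}\|\psi\|_\infty .
$$

Since $\dot Z_\theta=0$ before time $2\pi$, the inputs are uniformly bounded.

By (12), $q=1/2\pi+\mathcal Tv_g/M_0$ is a bounded probability density, and $\nu=(M-M_0)/2\pi+M_0q$ balances $g$. Identity (9) gives $H_t=-DI+M_0\langle\psi,p-q\rangle$. On the other hand, $\frac{\mathrm d}{\mathrm dt}H(q|p)=\gamma\langle\psi,q-p\rangle$. Therefore

$$
\frac{\mathrm d}{\mathrm dt}\Big[H+\frac{M_0}{\gamma}H(q|p)\Big]=-DI\le-2\lambda H .
$$

It follows that $\|e\|_2^2$ is integrable in time. It is uniformly continuous by Lemma 1, so it tends to zero. ∎

*Remark 2.* For the perturbations of [1], Theorem 3 gives the conclusion of [1, Theorem 2] for every $M>M_k^*$, with no curvature condition and no lower bound on $\gamma$.

## IV. Robustness to heterogeneous and rough perturbations

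In this section we work on the ring.

### A. Heterogeneous biased random walkers

The followers simulated in [1] have different biases, so they do not share a prescribed drift field. Let each follower have a type $\xi$, distributed according to an unknown probability measure $P$. The probability density $\rho^\xi$ of each type obeys

$$
\rho^\xi_t+\big[\rho^\xi(f*\mu+b^\xi)\big]_x=D\rho^\xi_{xx},\qquad|b^\xi|\le k,\quad|b^\xi_x|\le k_1. \tag{23}
$$

The data are measurable in $\xi$ and $t$, and the initial densities are continuous and uniformly bounded. Constant biases correspond to $k_1=0$.

Among the followers, only the total density $\rho=\int\rho^\xi\,\mathrm dP$ is measured. It solves (4) with the state-dependent drift

$$
g=\frac1\rho\int b^\xi\rho^\xi\,\mathrm dP,\qquad|g|\le k. \tag{24}
$$

To keep this drift regular, we limit the velocity induced by the leaders. Put $A=\|v^{FF}\|_\infty+k(1+2\pi\|\omega\|_\infty)$ and

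$$
\mathcal C=\Big\{\nu\in L^2:\ 0\le\nu\le M/\pi,\ \textstyle\int\nu=M,\ \|f*\nu\|_\infty\le A\Big\}.
$$

This set is closed and convex, and it contains the uniform density. We replace (10) by the $L^2$ projection

$$
\bar\mu=\Pi_{\mathcal C}(-\gamma\psi). \tag{25}
$$

**Theorem 4.** *There is a finite $M_1=M_1(\bar\rho,D,\ell,k,k_1)$ with the following property. For $M\ge M_1$, the feedback (16), (25) with $\gamma(t)=\mathrm e^{11\lambda t}$ gives $\|e(t)\|_2=O(\mathrm e^{-\lambda t})$ for every population (23).*

*Proof.* The projection is Lipschitz in $L^2$ and minimizes $\langle\psi,\nu\rangle+\|\nu\|_2^2/(2\gamma)$ over $\mathcal C$. The inequality in (11) therefore holds with $m(t)=\min_{\mathcal C}\langle\psi(t),\nu\rangle$. The proof of Lemma 2 applies, with $\Phi$ defined by solving (23) and averaging over types. It gives well-posedness and (18) for this $m$. It remains to show that, for large $t$, the drift (24) is balanced by an element of $\mathcal C$.

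Along the characteristics of $h$, we have $\dot\mu=-(\gamma+h_x)\mu+\gamma\bar\mu$. Since $\bar\mu\le M/\pi$ and $\gamma\to\infty$, eventually $\|\mu\|_\infty\le M$. Then $v=f*\mu$ satisfies $\|v_x\|_\infty\le4M$ and

$$
v_t=\gamma(f*\bar\mu-v)-f'*(\mu h),\qquad\|f'*(\mu h)\|_\infty\le4rM .
$$

Hence eventually $\|v\|_\infty\le A+1$.

Assume $M\ge1$, and apply Lemma 1 to each type with $B=A+1+k$ and $L=4M+k_1$. For large $t$,

$$
\rho^\xi\ge K^{-1},\qquad|\rho^\xi_x|\le K\sqrt{4M+k_1},
$$

where $K$ *does not depend on $M$*. Differentiating (24) gives

$$
|g_x|=\frac1\rho\Big|\int\big[b^\xi_x\rho^\xi+(b^\xi-g)\rho^\xi_x\big]\mathrm dP\Big|\le k_1+2kK^2\sqrt{4M+k_1}.
$$

This bound grows only like $\sqrt M$. By (15), there is therefore $M_1$ such that $\|\mathcal Tv_g\|_\infty\le M/2\pi$ whenever $M\ge M_1$. Since also $\|v_g\|_\infty\le A$, the balancing density $M/2\pi+\mathcal Tv_g$ belongs to $\mathcal C$. Thus (21) holds for almost all large $t$, which proves the claim. ∎

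### B. Arbitrary bounded perturbations

When only $|g|\le k$ is known, we measure performance by

$$
\mathcal E=\limsup_{T\to\infty}\frac1T\int_0^T\|e(t)\|_1\,\mathrm dt .
$$

**Theorem 5.** *On the ring, there are $c_1>0$ and $C_1\ge1$, depending only on $\bar\rho$ and $\ell$, such that the following holds for $k>0$ and $M\ge C_1(D+k)$.*

*(i) There is an integer $n$ such that, under $g=k\sin nx$, every leader motion satisfies*

$$
\mathcal E\ge\frac{c_1k^2}{(D+k)M}.
$$

*(ii) For every measurable $g(x,t)$ bounded by $k$, the feedback (10), (16) with $\gamma(t)\to\infty$ satisfies*

$$
\mathcal E\le\frac{C_1k^2}{DM}.
$$

*Proof.* Numbered constants depend only on $\bar\rho$ and $\ell$.

(i) Take $\phi=-n^{-1}\cos nx$ in (13). The field $f*\mu$ is bounded by $M$ and has total variation at most $4M$. Since $D\le M$, the total variation of $R(\mu,0)$ is at most $C_2M$. With $c_2=\pi\min\bar\rho$, we get

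$$
\int R(\mu,g)\sin nx\ge k\int\bar\rho\sin^2nx-\frac{C_2M}{n}\ge c_2k-\frac{C_2M}{n}.
$$

Choose $n=\lceil2C_2M/(c_2k)\rceil$, so that $n\le C_3M/k$. Then (13) gives

$$
\frac{\mathrm d}{\mathrm dt}\int\phi\rho\ge\frac{c_2k}{2}-(M+k+Dn)\|e\|_1 .
$$

The integral on the left is bounded, and $M+k+Dn\le(2+C_3)M(D+k)/k$. Averaging in time proves (i).

(ii) In (9), take $\nu=M/2\pi+\mathcal Tv^{FF}$. By (15), $\nu\ge M/4\pi$ if $C_1\ge4\pi C_0$. Since $R(\nu,g)=\bar\rho g$, the last term of (9) is at most $k\sqrt I\le DI+k^2/(4D)$. By (18), the middle term is at most $\varepsilon(t)-\langle\psi-\min\psi,\nu\rangle$. Hence

$$
H_t\le\frac{k^2}{4D}+\varepsilon(t)-\frac{M}{4\pi}\|\psi-\min\psi\|_1. \tag{26}
$$

To bound the last norm from below, set $\eta=\operatorname{sign}e-\int\bar\rho\operatorname{sign}e$. Let $v$ be the periodic zero-mean solution of $(\bar\rho v)_x=\bar\rho\eta$. Then $\mathcal Tv$ has zero mean, $f*\mathcal Tv=v$, and $\|\mathcal Tv\|_\infty\le C_4$. Using (8) and $\int e=0$,

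$$
\langle\psi-\min\psi,\mathcal Tv\rangle=\int\bar\rho\,w_xv=\int e\,\eta=\|e\|_1 .
$$

Thus $\|e\|_1\le C_4\|\psi-\min\psi\|_1$. Substituting in (26) and averaging in time gives $\mathcal E\le\pi C_4k^2/(DM)$. ∎

*Remark 3.* For large $M$, the feedback of Theorem 2 stabilizes both bounding systems $g\equiv\pm k$. Yet no controller of the same mass converges under the smooth, time-invariant drift of Theorem 5(i). At the continuum level, stabilizing the two bounding systems therefore does not imply convergence under all bounded perturbations, contrary to the reduction used in [1, Sec. II-B].

## V. Conclusions

We characterized the leader mass needed for robust density control in the continuum model of Sec. II. A single feedback with growing gain attains it, for any positive $C^2$ target and in any dimension. On the ring, we also obtained a constant-gain law for time-invariant Lipschitz drifts, convergence for heterogeneous walkers at finite mass, and the optimal order $1/M$ of the mean error under arbitrary bounded drifts.

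The analysis assumes exact, centralized density measurements and does not cover finite populations. The rate $\lambda$, the growth of the gain and the mass $M_1$ have not been optimized. The two bounds of Theorem 5 match in $M$, but they match in $k$ and $D$ only when $k/D$ is bounded.
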